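# Learning Typical Concepts from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let PERM($f$) be the class of concepts obtained by permuting the $n$ variables of a Boolean function $f$. We determine how many positive-only examples are needed to learn this class when $f$ is typical. For almost all $f$ the number is $n^{\log_2 n-\log_2\log_2 n+O(1)}$. When each vector is positive with probability $2^{-\gamma n}$, and $2^k-1<1/\gamma<2^{k+1}-1$ for an integer $k\ge1$, the number is $\Theta(n^k)$. Finally, we prescribe the number of negative examples of each weight, which is the information used by Shvaytser's necessary condition for learnability. We give a condition on these numbers that is necessary and sufficient for almost every $f$ that has them.

**Keywords.** Concept learning, learning from positive examples, sample complexity, permutation classes, random Boolean functions

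## 1. Introduction

A system that learns from positive-only examples in the sense of [Valiant, 1984] must accept most of the positive examples of the target concept, and may not accept any negative example. Shvaytser studied this problem for the classes PERM($f$), where a Boolean function $f$ is known and only the order of its $n$ variables has to be learned [Shvaytser, 1990]. Such a class has at most $n!$ concepts, so $O(n\log n)$ examples suffice if both kinds are available [Blumer et al., 1987]. Shvaytser showed that polynomially many positive examples do not suffice if, among the vectors of some weight, $f$ rejects a nonzero but superpolynomially small fraction.

This criterion says nothing about most functions, which reject about half the vectors of each weight $0<m<n$. We ask whether nonlearnability is the exception or the rule. How many positive examples does PERM($f$) require for a typical $f$?

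A rough estimate suggests a polynomial answer. The need for $d$ examples is witnessed by $d$ concepts and $d$ vectors whose $d^2$ truth values form a prescribed pattern. There are $(n!\,2^n)^d$ candidates. If the truth values were independent, each would succeed with probability $2^{-d^2}$, and we would get $d=O(n\log n)$. The estimate is wrong, because many permutations can agree on the same vector. We prove the following, with all logarithms to base 2.

1. For almost all $f$, the number of examples needed is $n^{\log n-\log\log n+O(1)}$. The same holds for an arbitrary function after a random one percent of its truth table is flipped.
2. For random functions with exponentially rare positive examples, the number is of the order of an integer power of $n$. The exponent increases by one each time the density of positive examples passes one of the values $2^{-n/3},2^{-n/7},2^{-n/15},\ldots$
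3. For any prescribed numbers of negative examples of each weight, an explicit formula gives the typical sample complexity up to a polynomial. In particular, it decides typical learnability.

Learnability from positive examples was characterized in [Natarajan, 1987], and the sample complexity in [Kivinen, 1995], in terms of the closure of the class under intersection. Characterizations for proper learning and for learning with queries are studied in [Ben-David et al., 2026; Hanneke et al., 2026]. These results identify a parameter, but do not evaluate it for PERM($f$), a difficulty that Shvaytser pointed out. For a random $f$ his criterion gives only a constant lower bound, and the Vapnik–Chervonenkis dimension cannot give more than $n\log n$. We know of no earlier superpolynomial lower bound or subexponential upper bound.

The closest results on random functions concern the translates of a random subset of a group. Their Vapnik–Chervonenkis dimension was found in [Rodgers & Sahay, 2025], and cliques in the associated Cayley graphs were bounded in [Alon & Orlitsky, 1995; Green, 2005]. From the work on cliques we take the idea of a union bound over small sets with a large product. Distinct translations never agree on a point, while distinct permutations often do. Our main tool is a lemma that produces large products in spite of this.

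## 2. Preliminary definitions

A *concept* is a function $f:\{0,1\}^n\to\{\text{TRUE},\text{FALSE}\}$. The vectors mapped to TRUE are *positive*, and the others are *negative*. The symmetric group $S_n$ acts on vectors by permuting coordinates, and PERM($f$) consists of the concepts $x\mapsto f(\pi x)$, $\pi\in S_n$. For $A\subseteq S_n$ we write $Ax=\{\pi x:\pi\in A\}$ and $AX=\bigcup_{x\in X}Ax$.

The *slice* $m$ is the set of vectors with exactly $m$ ones. Its size is $w_m=\binom nm$, and $\mathrm{NEG}(f,m)$ is the number of its negative vectors. We put
$$\Phi_j(n)=\sum_{i\le j}\binom ni ,$$
and use the bounds $(n/j)^j\le\binom nj\le\Phi_j(n)\le(en/j)^j$ for $1\le j\le n$.

DEFINITION. Let $0<\epsilon,\delta<1$. An algorithm *learns* a class from $N$ positive examples if the following holds for every target in the class and every distribution on its positive examples. Given $N$ independent examples, the algorithm outputs a concept that never accepts a negative example of the target. With probability at least $1-\delta$, the positive examples that this concept rejects have total probability less than $\epsilon$.

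As in Natarajan's characterization and Shvaytser's lemma, we count only examples and ignore running time. A family of classes is called *learnable* if $N$ can be bounded by a polynomial in $n$, $1/\epsilon$, $1/\delta$.

DEFINITION. A *matching* of size $d$ for $f$ is a list $(\pi_1,x_1),\ldots,(\pi_d,x_d)$ of permutations and vectors such that
$$f(\pi_ix_j)=\text{FALSE}\iff i=j.$$
We write $d(f)$ for the largest size of a matching, and $d(f,\Omega)$ for the largest size of a matching whose vectors lie in $\Omega$.

### 2.1. Known results

The following is a form of the characterization in [Natarajan, 1987; Kivinen, 1995]. Part (b) restates Shvaytser's criterion. We include the short proof.

PROPOSITION.

(a) Learning PERM($f$) requires at least $(1-\epsilon)(d(f)-1)$ positive examples, and $\lceil d(f)/(\epsilon\delta)\rceil$ suffice.

(b) If $\mathrm{NEG}(f,m)>0$ then $d(f)\ge w_m/\mathrm{NEG}(f,m)$.

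*Proof.* (a) Take a matching of size $d\ge2$, the target $f(\pi_1x)$, and the uniform distribution on $x_2,\ldots,x_d$. A sample that misses $x_j$ could also have come from the target $f(\pi_jx)$, so the algorithm must reject $x_j$. Its error is therefore at least $1-N/(d-1)$.

Conversely, let the algorithm output the intersection of all concepts in the class that accept the sample. Among $N+1$ examples, consider those that are rejected after training on the other $N$. They are the vectors of a matching, so there are at most $d(f)$ of them. By symmetry the expected error is at most $d(f)/(N+1)$, and Markov's inequality applies.

(b) The negative sets of the concepts in PERM($f$) cover the slice. A minimal subcover has at least $w_m/\mathrm{NEG}(f,m)$ members. Each contains a vector that the others miss, and this gives a matching. ∎

It is therefore enough to estimate $d(f)$. We will use two facts about polynomials over $\mathbb F_2$. Let $\phi_j(x)\in\mathbb F_2^{\Phi_j(n)}$ list the values at $x$ of all multilinear monomials of degree at most $j$. For a set $Y$ of vectors, let $\operatorname{rank}_j(Y)$ be the dimension of the span of $\{\phi_j(y):y\in Y\}$.

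**(R1)** If $|Y|<2^{k+1}$ then $\operatorname{rank}_k(Y)=|Y|$.

**(R2)** If $|Y|\ge2^{k}$ then $\operatorname{rank}_j(Y)\ge\Phi_j(k)$ for every $j$.

The first is the minimum distance bound for the dual of a Reed–Muller code [MacWilliams & Sloane, 1977]. For the second see [Keevash & Sudakov, 2005; Ben-Eliezer et al., 2012].

## 3. The cube lemma and the expansion lemma

The lemmas in this section hold for every $f$. The first will give the lower bounds, and the last the upper bounds.

Group the first $2r$ coordinates into $r$ pairs, and call the remaining $n-2r$ coordinates the *tail*. For $S\subseteq\{1,\ldots,r\}$ and $z\in\{0,1\}^{n-2r}$, the *cube* $Q(S,z)$ consists of the vectors with tail $z$ that have 01 or 10 on each pair in $S$, and 00 on every other pair. Distinct cubes are disjoint. A cube is *good* if the vector with 10 on all pairs in $S$ is negative and all its other vectors are positive. Thus $f$ is a disjunction on a good cube. Disjunctions are the classical obstacle to learning from positive examples [Kearns et al., 1987].

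THE CUBE LEMMA: If for every $S$ of size $k$ there is a tail $z_S$ such that $Q(S,z_S)$ is good, then $d(f)\ge\binom rk$.

*Proof.* Let $x_S\in Q(S,z_S)$ have 01 on all pairs in $S$, and let $\pi_T$ exchange the two coordinates of each pair in $T$. Then $\pi_Tx_S\in Q(S,z_S)$, and this vector is negative exactly when $S\subseteq T$. For sets of size $k$ this means $S=T$. ∎

*Example.* Take $n=5$, $r=2$, $k=1$. Suppose that $f$ accepts $(01\,00\,1)$ and $(00\,01\,0)$, and rejects $(10\,00\,1)$ and $(00\,10\,0)$. The two accepted vectors and the two exchanges form a matching, although the tails are different.

Suppose now that the values of $f$ are independent, and that each $Q(S,z)$ with $|S|=k$ and $z$ in a set $Z$ is good with probability at least $p$. A union bound over $S$ gives
$$\Pr\Big[d(f)<\binom rk\Big]\le\binom rk e^{-p|Z|}.\tag{1}$$

In this construction each vector has at most $2^k$ images. We show next that in a much larger matching most vectors have many images, and that a small set of permutations already produces many of them.

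THE SELECTION LEMMA: For every $\Pi\subseteq S_n$ and all integers $j\ge0$, $K\ge1$, there is $A\subseteq\Pi$ with $|A|\le K\Phi_j(n)$ such that for every vector $x$,
$$\operatorname{rank}_j(Ax)\ge\min\{K,\operatorname{rank}_j(\Pi x)\}.\tag{2}$$

*Proof.* Let $A$ be a minimal subset of $\Pi$ that satisfies (2) for all $x$. For each $\pi\in A$ there is a vector $x_\pi$ at which $A\setminus\{\pi\}$ violates (2). Removing $\pi$ lowers the rank by at most one. Hence $\operatorname{rank}_j(Ax_\pi)\le K$, and $\phi_j(\pi x_\pi)$ is outside the span of the vectors $\phi_j(\sigma x_\pi)$, $\sigma\in A\setminus\{\pi\}$.

For a vector $x$, let $W_x$ be the space of functions on $A$ of the form $\sigma\mapsto\lambda(\phi_j(\sigma x))$, where $\lambda$ is a linear functional. Its dimension is $\operatorname{rank}_j(Ax)$. Thus $W_{x_\pi}$ has dimension at most $K$ and contains the indicator function of $\pi$.

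A permutation of the variables permutes the monomials, so $\phi_j(\sigma x)$ is a linear function of $\phi_j(x)$. Consequently, if $\phi_j(x)$ is a linear combination of $\phi_j(y_1),\ldots,\phi_j(y_u)$, then $W_x\subseteq W_{y_1}+\cdots+W_{y_u}$.

Choose $y_1,\ldots,y_u$ among the $x_\pi$, with $u\le\Phi_j(n)$, so that the $\phi_j(y_i)$ span all the $\phi_j(x_\pi)$. Then $W_{y_1}+\cdots+W_{y_u}$ has dimension at most $K\Phi_j(n)$, and it contains $|A|$ linearly independent indicator functions. ∎

THE EXPANSION LEMMA: Let $0\le j\le k$ and $K=\Phi_j(k+1)$. For every concept $f$ and every set of vectors $\Omega$ there are $A\subseteq S_n$ and $X\subseteq\Omega$ such that:

(i) $|A|\le K\Phi_j(n)$.

(ii) $|X|\ge d(f,\Omega)-2^{k+2}\Phi_k(n)$.

(iii) $|Ax|\ge K$ for every $x\in X$.

(iv) All vectors in $AX$ are positive.

*Proof.* Take a largest matching $(\pi_i,x_i)$ with vectors in $\Omega$, and let $\Pi=\{\pi_i\}$. Apply the selection lemma to $\Pi$ twice. With degree $j$ and bound $K$ it gives $A$. With degree $k$ and bound $2^{k+1}$ it gives a set $B$. Put
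$$X=\{x_i:\pi_i\notin A\cup B\}.$$
Then (i) and (iv) hold. So does (ii), since $A$ and $B$ each have at most $2^{k+1}\Phi_k(n)$ elements.

Suppose that $|\Pi x_i|<2^{k+1}$. By (2) and (R1), $|Bx_i|\ge\operatorname{rank}_k(Bx_i)\ge|\Pi x_i|$, so $Bx_i=\Pi x_i$. Only $\pi_i$ sends $x_i$ to a negative vector, and therefore $\pi_i\in B$.

It follows that $|\Pi x|\ge2^{k+1}$ for every $x\in X$. Now (R2) gives $\operatorname{rank}_j(\Pi x)\ge K$, and (2) gives (iii). ∎

## 4. Typical concepts

In this section we apply the lemmas to three kinds of random concepts. *With high probability* means with probability tending to 1 as $n\to\infty$. The first and third theorems use the following bound.

LEMMA. Let $\Omega$ be $\{0,1\}^n$ or a slice. Let $f$ be a random concept such that each $Y\subseteq\Omega$ is entirely positive with probability at most $q^{|Y|}$. If $K=4^j$ satisfies $|\Omega|q^K\le1/2$, then with probability at least $1-2^{-n}$,
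$$d(f,\Omega)\le5n^2K^3\Phi_j(n)^2.\tag{3}$$

*Proof.* Put $s=K\Phi_j(n)$ and $t=sn^2$. Consider the event that for some set $A$ of at most $s$ permutations and some $y_1,\ldots,y_t\in\Omega$, the set $A\{y_1,\ldots,y_t\}$ has at least $Kt$ elements and is entirely positive. Its probability is at most
$$(n!)^s\,(|\Omega|q^K)^t\le(n!\,2^{-n^2})^s\le2^{-n}.$$
Assume that the event does not occur.

Apply the expansion lemma with $k=2j$, noting that $\Phi_j(2j+1)=4^j=K$. For each $x\in X$ choose $Y_x\subseteq Ax$ of size $K$. A vector $v$ lies in $Y_x$ only if $x=\pi^{-1}v$ for some $\pi\in A$. Hence each $Y_x$ meets at most $Ks$ of these sets, counting itself.

If $|X|\ge Kst$, we could greedily choose $t$ pairwise disjoint sets $Y_x$, and the event would occur. So $|X|<Kst=n^2K^3\Phi_j(n)^2$. The term subtracted in (ii) is $4K\Phi_{2j}(n)\le4K\Phi_j(n)^2$, and (3) follows. ∎

THEOREM 1. Fix $0<\eta\le1/2$. Let the values of $f$ be independent, each TRUE with a probability in $[\eta,1-\eta]$ that may depend on the vector. With high probability,
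$$d(f)=n^{\log n-\log\log n+O(1)},$$
where the $O(1)$ term is bounded in absolute value by a constant depending only on $\eta$.

*Proof.* For the lower bound take $r=\lfloor n/4\rfloor$, and let $Z$ be the set of all tails, so that $|Z|\ge2^{n/2}$. Let $k$ be the largest integer with $\eta^{2^k}\ge2^{-n/4}$. Then $k=\log n+O(1)$, and (1) applies with $p=2^{-n/4}$. With high probability,
$$d(f)\ge(r/k)^k=n^{\log n-\log\log n+O(1)}.$$

For the upper bound use (3) with $\Omega=\{0,1\}^n$, $q=1-\eta$, and the least admissible $j$. Then $K=\Theta(n)$ and $2j=\log n+O(1)$, so
$$d(f)\le n^{O(1)}(en/j)^{2j}=n^{\log n-\log\log n+O(1)}.\qquad∎$$

The same value is typical in a family of concepts of polynomial length. Identify $\{0,1\}^n$ linearly with $\mathbb F_{2^n}$, and put $k=\lfloor\log n\rfloor-2$. Let $f$ accept the zeros of $\operatorname{Tr}(\sum_{i<2^{k+1}}a_ix^i)$, where the $a_i$ are independent and uniform. This concept is described by $O(n^2)$ bits.

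Its values are unbiased and $2^{k+1}$-wise independent, so the events that the cubes with $|S|=k$ are good are pairwise independent. For $r=\lfloor n/4\rfloor$, Chebyshev's inequality shows that a given $S$ has no good cube with probability at most $2^{-n/4}$. This gives the lower bound. For the upper bound, every concept in PERM($f$) is the zero set of a polynomial of degree at most $k+1$ over $\mathbb F_2$. The polynomials of a matching are linearly independent, so $d(f)\le\Phi_{k+1}(n)$.

When positive examples are exponentially rare we can determine $d(f)$ up to a constant factor.

THEOREM 2. Fix an integer $k\ge1$ and a number $\gamma$ with
$$\frac1{2^{k+1}-1}<\gamma<\frac1{2^k-1}.$$
Let each vector be positive independently with probability $q=2^{-\gamma n}$. With high probability $d(f)=\Theta(n^k)$, where the constants depend only on $\gamma$.

*Proof.* Write $\gamma(2^k-1)=1-3\beta$, with $\beta>0$. Take $r=\lfloor\beta n\rfloor$ and let $Z$ be the set of all tails. A cube with $|S|=k$ is good with probability $p=(1-q)2^{-(1-3\beta)n}$, so $p|Z|\ge(1-q)2^{\beta n}$. By (1), $d(f)\ge\binom rk$ with high probability, which is the lower bound.

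For the upper bound apply the expansion lemma with $j=k$ and $\Omega=\{0,1\}^n$. Here $K=2^{k+1}-1$, so $\gamma K>1$. Put $s=K\Phi_k(n)$, so that $n\le s=O(n^k)$. It suffices to show that $|X|=O(s)$ with high probability. We may assume that $X$ is nonempty. For $x\in X$ let $g(x)=|Ax|$, so that $K\le g(x)\le s$.

A union bound over all sets $A$ would lose a factor of $\log n$. The first two steps avoid this loss by reducing the description of $A$ to $O(sn)$ bits.

*Step 1: thinning.* We give each $\pi\in A$ a *level* $\ell(\pi)\in\{1,\ldots,s\}$, and put
$$Y_x=\{\pi x:\pi\in A,\ \ell(\pi)\ge g(x)\},\qquad X'=\{x\in X:|Y_x|\ge K\}.$$
We claim that the levels can be chosen so that
$$\sum_{\pi\in A}\sqrt{\ell(\pi)}\le49Ks\qquad\text{and}\qquad\Big|\bigcup_{x\in X'}Y_x\Big|\ge\frac{|X|}2.\tag{4}$$

Choose them independently, with $\Pr[\ell(\pi)\ge L]=\min\{1,8K/L\}$ for $1\le L\le s$. If $g(x)\le8K$ then $Y_x=Ax$. Otherwise, fix one permutation for each element of $Ax$. The number of these with level at least $g(x)$ is binomial with mean $8K$. By Chebyshev's inequality, $\Pr[x\notin X']\le8/49<1/6$. Hence $|X'|\ge|X|/2$ with probability at least $2/3$.

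Also, $\mathrm E\sqrt{\ell(\pi)}\le8K\sum_{L\ge1}L^{-3/2}<24K$. So the sum in (4) is at most $48Ks$ with probability at least $1/2$.

Fix levels with both properties, and raise the level of one permutation to $s$. This can only enlarge $X'$ and the sets $Y_x$. That permutation maps $X'$ injectively into $\bigcup_{x\in X'}Y_x$, which proves (4).

*Step 2: counting.* Go through $X'$ in order of nondecreasing $g$. Keep a vector if it is moved by some permutation in $S_n$ that fixes all the vectors kept before it. Let $b_1,\ldots,b_u$ be the kept vectors. Let $G_i$ be the group that fixes each of $b_1,\ldots,b_i$, with $G_0=S_n$. Each $b_i$ strictly refines the partition of the coordinates determined by its predecessors, so $u<n$.

Form a table with one row for each $\pi\in A$. The row contains the entries $\pi b_i$ for those $i$ with $g(b_i)\le\ell(\pi)$. These indices form an initial segment, say $1,\ldots,i(\pi)$. Let $\hat\pi$ be the lexicographically first permutation that gives the same row.

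Every $x\in X'$ with $g(x)\le\ell(\pi)$ is fixed by $G_{i(\pi)}$, and $\hat\pi^{-1}\pi\in G_{i(\pi)}$. Therefore $\hat\pi x=\pi x$, and replacing each $\pi$ by $\hat\pi$ leaves the sets $Y_x$, $x\in X'$, unchanged.

The list of pairs $(\hat\pi,\ell(\pi))$ is determined by the following data.

1. The number of rows, their levels, and the vectors $b_i$ with the numbers $g(b_i)$. There are $2^{O(s\log s+n^2)}=2^{O(sn)}$ possibilities.

2. Labels that show which entries within each column are equal. Column $i$ needs at most $g(b_i)$ labels, so the labels in row $\pi$ can be taken from $\{1,\ldots,\ell(\pi)\}$. By (4) there are at most $\prod_\pi\ell(\pi)^n=2^{O(sn)}$ possibilities.

3. One entry for each label in each column. By (4), the number of distinct entries in column $i$ is at most
$$\min\big\{g(b_i),\ 49Ks/\sqrt{g(b_i)}\big\}\le M,\qquad M=(49Ks)^{2/3}.$$
Fill the columns from left to right. Given the earlier entries of its row, an entry in column $i$ has at most $[G_{i-1}:G_i]$ possible values. Hence there are at most $(n!)^M=2^{O(sn)}$ possibilities.

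Thus the list belongs to a family $\mathcal F$ of $2^{O(sn)}$ lists, each of length at most $s$, and $\mathcal F$ does not depend on $f$.

*Step 3: the union bound.* For $F\in\mathcal F$, a vector $y$, and $1\le g\le s$, put
$$F(y,g)=\{\sigma y:(\sigma,\ell)\in F,\ \ell\ge g\}.$$
Let $D=Cs$, for an integer constant $C$ to be chosen. A *chain* for $F$ is a sequence $(y_1,g_1),\ldots,(y_t,g_t)$, with $1\le t\le D$, such that each $F(y_i,g_i)$ has at least $K$ elements and is not contained in the union of the preceding sets. We write $Y$ for the union of all $t$ sets.

If $|X|\ge2D$, then by (4) we can add sets $Y_x$ one at a time until their union has at least $D$ elements. This gives a chain, for some $F\in\mathcal F$, in which $|Y|\ge D$ and $Y$ is entirely positive.

Fix $\gamma_0$ with $1/K<\gamma_0<\gamma$, and let $q_0=2^{-\gamma_0n}$. Each term of a chain is of one of two kinds.

- Its set is disjoint from the preceding sets. There are at most $2^ns$ choices for the term, and it adds at least $K$ vectors.
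- Its set meets a preceding set. Then $y_i=\sigma^{-1}\tau y_l$ for some $l<i$ and some $\sigma,\tau$ in $F$. There are at most $Ds^3$ choices for the term, and it adds at least one vector.

For fixed $F$ and large $n$ it follows that
$$\sum_{\text{chains}}q_0^{|Y|}\le\sum_{t\ge1}\big(2^nsq_0^K+Ds^3q_0\big)^t\le1.$$
When $|Y|\ge D$ we have $q^{|Y|}\le(q/q_0)^Dq_0^{|Y|}$. Therefore
$$\Pr[\,|X|\ge2D\,]\le|\mathcal F|\,2^{-(\gamma-\gamma_0)Csn},$$
which tends to 0 for a sufficiently large $C$. ∎

Shvaytser's criterion depends only on the numbers $\mathrm{NEG}(f,m)$. We now find what these numbers imply for a typical concept that has them.

Prescribe integers $0\le t_m\le w_m$ for $m=0,\ldots,n$. Call the slice $m$ *mixed* if $0<t_m<w_m$. For a mixed slice define $\rho_m\ge1$ by writing its number of positive examples as
$$w_m-t_m=w_m^{\,1-1/\rho_m}.$$
Put
$$\kappa=\max_{m\text{ mixed}}\ \min\{m,\ n-m,\ \lfloor\log\rho_m\rfloor\},$$
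with $\kappa=0$ if no slice is mixed.

THEOREM 3. Choose $f$ uniformly among the concepts with $\mathrm{NEG}(f,m)=t_m$ for all $m$. With probability $1-O(n^{-2})$:

(a) $d(f)\le n^{O(1)}\binom n\kappa^{8}$.

(b) If $\kappa\ge8$ then $d(f)\ge\binom n\kappa^{1/64}$.

The implied constants do not depend on the numbers $t_m$.

*Proof.* (a) The number $d(f)$ is at most the sum of $d(f,\Omega)$ over the slices $\Omega$. A slice that is not mixed contributes at most 1. Since $\kappa\le n/2$, a slice with $\min\{m,n-m\}\le\kappa$ contributes at most $w_m\le\binom n\kappa$.

On every other slice $\rho_m<2^{\kappa+1}$. Its positive vectors are sampled without replacement, so a subset $Y$ is entirely positive with probability at most $q^{|Y|}$, where $q=w_m^{-1/\rho_m}$. For $j=\kappa+1$ we have $K=4^j\ge2\rho_m$, so $w_mq^K\le1/w_m\le1/2$. By (3), with probability at least $1-2^{-n}$ the slice contributes at most
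$$5n^2\,64^{\kappa+1}\,\Phi_{\kappa+1}(n)^2.$$
Now use $2^\kappa\le\binom n\kappa$ and $\Phi_{\kappa+1}(n)\le(n+1)^2\binom n\kappa$.

(b) Let $m$ attain the maximum that defines $\kappa$. By exchanging 0 and 1 in all coordinates we may assume that $m\le n/2$. Write $w=w_m$ and $q=1-t_m/w$. Then $w\ge\binom n\kappa$ and $\rho_m\ge2^\kappa$.

If $1-q<w^{-1/24}$, part (b) of the proposition gives $d(f)\ge w^{1/24}$, as required. Assume that $1-q\ge w^{-1/24}$.

Take $r=\lfloor n/8\rfloor$ and $k=\lfloor\kappa/8\rfloor$, and let $Z$ be the set of tails of weight $m-k$. The cubes with $|S|=k$ and $z\in Z$ lie in the slice $m$. Since $(3v/4)^5\ge ev$ for $v\ge2$,
$$|Z|=\binom{n-2r}{m-k}\ge\Big(\frac{3n}{4m}\Big)^{7m/8}\ge\Big(\frac{en}m\Big)^{7m/40}\ge w^{1/6}.$$

First let the vectors of this slice be positive independently with probability $q$. As $2^k\le2^{\kappa-7}\le\rho_m/128$, each of these cubes is good with probability at least $(1-q)q^{2^k}\ge w^{-1/12}$. By the argument for (1), $d(f)<\binom rk$ with probability at most $w\exp(-w^{1/12})$.

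In this experiment the most likely number of negative vectors in the slice is $t_m$, so that number has probability at least $1/(w+1)$. Conditioning on it gives the required distribution on the slice. The failure probability becomes at most $w(w+1)\exp(-w^{1/12})$, which is $O(n^{-2})$ because $w\ge n$.

Finally, $n\le16r$, $8k\le\kappa\le16k$, and $r/k\ge2$. Therefore
$$\binom n\kappa\le\Big(\frac{2er}k\Big)^{16k}\le\Big(\frac rk\Big)^{64k}\le\binom rk^{64}.\qquad∎$$

COROLLARY. Prescribe the numbers $t_m$ for every $n$, and choose $f_n$ as in Theorem 3. With probability 1, the family $\{\mathrm{PERM}(f_n):n\ge1\}$ is learnable from positive-only examples if and only if the following holds for some constant $\alpha\ge1$ and all $n$:

> Every slice with $\alpha<m<n-\alpha$ that contains a negative example contains at most $\binom nm^{1-1/\alpha}$ positive examples.

*Proof.* The condition says that $\kappa$ is bounded as a function of $n$. Since $\kappa\le n/2$, this is equivalent to a polynomial bound on $\binom n\kappa$. By the Borel–Cantelli lemma, with probability 1 the bounds of Theorem 3 hold for all large $n$. ∎

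## 5. Concluding remarks

Shvaytser's criterion detects nonlearnability when nearly all the vectors of a mixed slice are positive. The corollary shows that for a typical concept it begins much earlier. On mixed slices with $m\to\infty$ and $n-m\to\infty$, it is enough that $w_m^{1-o(1)}$ vectors are positive.

The superpolynomial bound in Theorem 1 is caused by permutations that agree on a vector. Consider instead the class obtained by negating subsets of the variables of $f$. Any $K$ distinct negation patterns give every vector $K$ distinct images. The proof of (3) then works with $s=K$, and gives a polynomial bound for almost all $f$.

On the other hand, adding symmetries to PERM($f$) does not change the estimate in Theorem 1. Invertible affine maps over $\mathbb F_2$ act linearly on the vectors $\phi_j(x)$, and there are at most $2^{n^2+n}$ of them. The upper bound proof therefore applies with $t=3sn^2$, and the theorem holds for every group between $S_n$ and the affine group.

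We have not determined the $O(1)$ term in Theorem 1, or the order of $d(f)$ at the boundary values of $\gamma$ in Theorem 2. Our upper bounds concern the number of examples, and do not provide polynomial time algorithms.
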